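# The Limit of Private Information Retrieval When Each File Has Its Own Storage Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-round, zero-error private information retrieval (PIR) from noncolluding nodes that store $f$ independent files of equal size. Lin, Kumar, Rosnes, and Graell i Amat proved that the PIR capacity equals the maximum distance separable (MDS) PIR capacity when all files are stored with one linear code from the class of *MDS-PIR capacity-achieving* codes. We strengthen this theorem in three ways. First, for every $f$, the MDS-PIR capacity at the same storage rate bounds the PIR rate of every system that encodes the files separately, even if the encoders are nonlinear and differ between files. Second, for nested codes from the above class with rates $\rho_1\ge\dots\ge\rho_f$, the PIR capacity is $(1+\rho_1+\rho_1\rho_2+\dots+\rho_1\cdots\rho_{f-1})^{-1}$. Third, for $f\ge3$ and linear codes, the MDS-PIR capacity is attained if and only if all files use the same code from the class, up to a relabeling of the symbols at each node. Hence the capacity can depend on which MDS codes are used, as conjectured by Sun and Tian.

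## I. Introduction

Private information retrieval (PIR) goes back to Chor *et al.* [1]. A user wants one of several files held by a set of nodes, and no node may learn which one. In a coded distributed storage system (DSS), each node holds only a coded part of each file [2], [3].

For large files, the relevant figure of merit is the PIR rate, i.e., the ratio of the file size to the download. Its supremum is the *PIR capacity*. Sun and Jafar found the capacity for replicated files [4]. Banawan and Ulukus found it for files stored with a common linear maximum distance separable (MDS) code [5], and their expression is known as the *MDS-PIR capacity*.

The same rate is achievable for a larger class of linear codes, the *MDS-PIR capacity-achieving* codes [6], [7]. Lin, Kumar, Rosnes, and Graell i Amat proved the matching converse for this class [8, Thm. 4]. They left open whether other codes can reach or exceed this rate. Sun and Tian showed that it can be exceeded by encoding the files *jointly* [9] (see also [10]). They noted that the converse of [5] covers all separately encoded MDS codes, and conjectured that the capacity depends on the particular MDS code once nonlinear or file-dependent encoders are allowed [9, Sec. 2.3]. Files with different lengths or privacy levels were studied in [11], [12] for replicated storage.

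In this paper, each file has its own encoder. We consider independent files of equal size, noncolluding nodes, and one-round, zero-error protocols, and obtain three extensions of [8, Thm. 4].

1. The converse needs no assumption on the encoders other than that they act on the files separately (Theorem 2). Thus joint encoding is necessary to exceed the MDS-PIR capacity, for any finite number of files.
2. We determine the capacity for nested MDS-PIR capacity-achieving codes of arbitrary rates (Theorem 3). The theorem of [8] is the case of equal codes.
3. We characterize all tuples of linear codes that attain the MDS-PIR capacity (Theorem 4). This confirms the conjecture of Sun and Tian.

The proofs use several known ideas. The first combines entropic Brascamp–Lieb inequalities [13], an analog of the principal partition of a matroid [14], and the copy argument of Zhang and Yeung [15], which Tian applied to PIR in [16]. The protocol builds on the sums of [4]–[6] and the random queries of [3]. The characterization uses entropic sumset inequalities [17], [18] and a ring argument in the style of sum-product theory [19].

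## II. Preliminaries and System Model

### A. Notation and Definitions

Let $\mathbb N_a=\{1,\dots,a\}$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in $q$-ary units. Superscripts index files and subscripts index nodes, so that, for example, $X^{>t}=(X^{(m)})_{m>t}$, $X^{\mathcal T}=(X^{(m)})_{m\in\mathcal T}$, and $Y_{\mathcal S}=(Y_l)_{l\in\mathcal S}$. For $\delta\in\mathbb R^n$, put $\delta(\mathcal S)=\sum_{l\in\mathcal S}\delta_l$.

For a linear $[n,k]$ code over $\mathrm{GF}(q)$ with $k\ge1$, let $r(\mathcal S)$ be the rank of the generator matrix columns indexed by $\mathcal S$. The set $\mathcal S$ is *independent* if $r(\mathcal S)=|\mathcal S|$, and an *information set* if moreover $|\mathcal S|=k$. The generalized Hamming weight $d_s$ is the least support size of an $s$-dimensional subcode.

### B. System Model

There are $n$ nodes and $f\ge2$ independent files $X^{(1)},\dots,X^{(f)}$, each uniform on $\mathrm{GF}(q)^{\mathsf L}$. In a *separately coded* DSS, node $l$ stores $Y_l^{(1)},\dots,Y_l^{(f)}$. Here $Y_l^{(m)}$ is an arbitrary function of $X^{(m)}$, and $Y_1^{(m)},\dots,Y_n^{(m)}$ together determine $X^{(m)}$.

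A *linear* DSS is given by $[n,k_m]$ codes $\mathcal C_m$ over $\mathrm{GF}(q)$, with rates $\rho_m=k_m/n$ and rank functions $r_m$. File $m$ is cut into $\beta_m=\mathsf L/k_m$ stripes, and each stripe is encoded with $\mathcal C_m$. The vector $Y_l^{(m)}\in\mathrm{GF}(q)^{\beta_m}$ collects the $l$-th code symbols. The *storage rate*, i.e., the ratio of data symbols to stored symbols, is
$$\rho=f\Big/\sum_{m=1}^f\rho_m^{-1}.\tag{1}$$

### C. Privacy Model

To obtain file $m$, the user draws queries $Q^{(m)}=(Q_1^{(m)},\dots,Q_n^{(m)})$ from a finite set, independently of the files. Node $l$ returns $A_l^{(m)}$, a function of its query and its content, whose length is determined by the query. We write $A^{(m)}$ for the tuple of all responses.

**Definition 1.** A PIR protocol must satisfy two conditions.

- *Privacy:* for each $l$, the distribution of $Q_l^{(m)}$ does not depend on $m$.
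- *Recovery:* $\mathsf H(X^{(m)}\mid A^{(m)},Q^{(m)})=0$ for each $m$.

### D. PIR Rate and Capacity

**Definition 2.** The PIR rate is $\mathsf R=\mathsf L/\mathsf D$, where $\mathsf D$ is the expected number of downloaded $q$-ary symbols. The PIR capacity $\mathsf C(\mathcal C_1,\dots,\mathcal C_f)$ of a linear DSS is the supremum of $\mathsf R$ over all file sizes and all protocols, linear or not.

The MDS-PIR capacity at storage rate $\rho$ is
$$\mathsf C_f(\rho)=\bigl(1+\rho+\dots+\rho^{f-1}\bigr)^{-1}.$$

### E. MDS-PIR Capacity-Achieving Codes

The following is equivalent to [8, Def. 4].

**Definition 3.** A linear code is *MDS-PIR capacity-achieving* if there is a nonempty list of information sets in which every coordinate occurs equally often. We call such a list a *uniform cover*.

Each coordinate then lies in a fraction $k/n$ of the listed sets. MDS, cyclic, and Reed–Muller codes belong to this class [7]. The result we extend is the following.

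**Theorem 1** ([8, Thm. 4]). *If $\mathcal C$ is an $[n,k]$ MDS-PIR capacity-achieving code, then $\mathsf C(\mathcal C,\dots,\mathcal C)=\mathsf C_f(k/n)$.*

The next lemma is a direct consequence of a theorem of Edmonds. The equivalence of (a) and (c) was stated as [7, Conj. 1].

**Lemma 1.** *For an $[n,k]$ code, the following are equivalent: (a) it is MDS-PIR capacity-achieving; (b) $r(\mathcal S)\ge\frac kn|\mathcal S|$ for all $\mathcal S$; (c) $d_s\ge\frac nk s$ for all $s\in\mathbb N_k$.*

*Proof:* By [20], the convex hull of the indicator vectors of the information sets is
$$\{x\ge0:\ x(\mathbb N_n)=k,\ x(\mathcal S)\le r(\mathcal S)\text{ for all }\mathcal S\}.$$
Both (a) and (b) say that it contains the rational point $(k/n,\dots,k/n)$. The equivalence of (b) and (c) follows from $d_s=\min\{n-|\mathcal S|:k-r(\mathcal S)\ge s\}$. ∎

## III. A Converse for Every Separately Coded DSS

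In this section, we remove all structural assumptions from the converse part of Theorem 1.

**Theorem 2.** *Consider a separately coded DSS and $\rho>0$ with $\sum_{m,l}\mathsf H(Y_l^{(m)})\le f\mathsf L/\rho$. Then every PIR protocol has $\mathsf R\le\mathsf C_f(\rho)$.*

*Proof:* See Appendix A. ∎

The hypothesis holds whenever the nodes store at most $f\mathsf L/\rho$ symbols in total. The encoders may be nonlinear, may differ between files, and may load the nodes unevenly. For $\rho=k/n$, a common MDS code attains the bound. By [9], the theorem fails without the assumption of separate encoding.

## IV. PIR Capacity for Nested MDS-PIR Capacity-Achieving Codes

A DSS may protect some files with more redundancy than others. For nested codes, the capacity again has a closed form.

**Theorem 3.** *Let $\mathcal C_1,\dots,\mathcal C_f$ be MDS-PIR capacity-achieving codes with $\rho_1\ge\dots\ge\rho_f$. Then*
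$$\mathsf C(\mathcal C_1,\dots,\mathcal C_f)\le\bigl(1+\rho_1+\rho_1\rho_2+\dots+\rho_1\cdots\rho_{f-1}\bigr)^{-1}.\tag{2}$$
*Equality holds if $\mathcal C_1\supseteq\dots\supseteq\mathcal C_f$, and also if $f=2$.*

*Proof:* See Appendix B. ∎

The theorem covers Reed–Solomon codes with common evaluation points, Reed–Muller codes of a common length, and nested cyclic codes.

In the protocol, a *sum of type* $\mathcal S\subseteq\mathbb N_f$ at node $l$ is a symbol $\sum_{j\in\mathcal S}\langle v_j,Y_l^{(j)}\rangle$ with random coefficient vectors $v_j$. For every nonempty $\mathcal S$, each node is asked for
$$c_{\mathcal S}=\frac{\mathsf L}{n}\prod_{j\in\mathcal S\setminus\{\min\mathcal S\}}(1-\rho_j)\prod_{j\in\mathbb N_f\setminus\mathcal S}\rho_j\tag{3}$$
sums of type $\mathcal S$.

**Example 1.** Take the binary cyclic codes of length 4 and dimensions $3,2,1$, which are nested. In units of $\mathsf L/128$, the types $\{1\},\{2\},\{3\},\{1,2\},\{1,3\},\{2,3\},\{1,2,3\}$ are requested $4,6,12,4,12,18,12$ times from each node. The four nodes return $17\mathsf L/8$ symbols in total, and the capacity is $8/17$.

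## V. When Is the MDS-PIR Capacity Attained?

For linear codes, the case of equality in Theorem 2 can be described completely.

**Definition 4.** Two linear codes $\mathcal C$ and $\mathcal C'$ are *nodewise equivalent* if
$$\mathcal C'=\{(u_1\tau_1(c_1),\dots,u_n\tau_n(c_n)):c\in\mathcal C\}$$
for some nonzero $u_l\in\mathrm{GF}(q)$ and automorphisms $\tau_l$ of $\mathrm{GF}(q)$. Coordinates are not permuted.

**Theorem 4.** *Consider a linear DSS with storage rate $\rho$ as in (1). Then $\mathsf C(\mathcal C_1,\dots,\mathcal C_f)=\mathsf C_f(\rho)$ if and only if both of the following hold:*

1. *all $\mathcal C_m$ are MDS-PIR capacity-achieving and have the same dimension;*
2. *$f=2$, or the codes are pairwise nodewise equivalent.*

*Otherwise, the capacity is strictly smaller than $\mathsf C_f(\rho)$.*

*Proof:* See Appendix C. ∎

Since the capacity is a supremum over all file sizes, the loss cannot be made to vanish by using longer files. Taking all codes equal shows that the hypothesis of Theorem 1 is also necessary.

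**Example 2.** For $\alpha\in\mathrm{GF}(5)\setminus\{0,1\}$, the code $\mathcal C(\alpha)=\{(x,y,x+y,x+\alpha y)\}$ is a $[4,2]$ MDS code. The field has no nontrivial automorphism, and scaling coordinates preserves the cross-ratio $\alpha$. Hence $\mathcal C(2)$ and $\mathcal C(3)$ are not nodewise equivalent, and
$$\mathsf C\bigl(\mathcal C(2),\mathcal C(2),\mathcal C(3)\bigr)<\tfrac47=\mathsf C\bigl(\mathcal C(2),\mathcal C(2),\mathcal C(2)\bigr).$$
In both systems, any two nodes determine all files. This proves the conjecture in [9, Sec. 2.3].

## VI. Numerical Results

The table compares the capacities given by Theorem 3 with the bound of Theorem 2. Spreading redundancy unevenly over the files can cost a substantial part of the PIR rate.

| Nested codes | $n$ | $(k_1,\dots,k_f)$ | $\rho$ | Capacity | $\mathsf C_f(\rho)$ |
|---|---|---|---|---|---|
| Reed–Solomon | 6 | $(3,3,3)$ | $1/2$ | 0.5714 | 0.5714 |
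| Reed–Solomon | 6 | $(4,3,3)$ | $6/11$ | 0.5000 | 0.5426 |
| Binary cyclic | 4 | $(3,2,1)$ | $9/22$ | 0.4706 | 0.6343 |
| Reed–Muller | 8 | $(7,4,4,1)$ | $7/23$ | 0.3951 | 0.7017 |

## VII. Conclusion

For noncolluding nodes and one-round, zero-error protocols, no separately coded DSS exceeds the MDS-PIR capacity at its storage rate. We identified the linear systems that attain this bound and found the capacity for nested MDS-PIR capacity-achieving codes. We have not determined the exact capacity in cases such as the mixed system of Example 2, nor which nonlinear codes attain the bound.

## Appendix A: Proof of Theorem 2

Let $W$ be a random variable such that $W$ and the files are jointly independent of the queries. Then
$$\mathsf H(A_l^{(m)}\mid Q^{(m)},W)=\mathsf H(A_l^{(m)}\mid Q_l^{(m)},W),$$
and by privacy this quantity does not depend on $m$. We denote it by $\mathsf H(A_l\mid Q,W)$. Also, $\mathsf D\ge\sum_l\mathsf H(A_l\mid Q)$.

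Fix an integer $N\ge1$ and put $\lambda_i=n^{1-i/N}$ for $0\le i\le N$. We first split a file into layers of decreasing redundancy.

**Lemma 2.** *Let $X$ be a file with stored parts $Y_1,\dots,Y_n$. There are finite random variables $U_0,\dots,U_N$ such that $U_0$ is constant, $U_i$ determines $U_{i-1}$, and $U_N$ determines $X$, with the following properties. For $0\le i<N$ and every finite random variable $V$,*
$$\sum_l\mathsf I(Y_l;V\mid U_i)\le\lambda_i\,\mathsf I(X;V\mid U_i).\tag{4}$$
*Moreover, the numbers $x_i=\mathsf H(X\mid U_{i-1})-\mathsf H(X\mid U_i)\ge0$ satisfy*
$$\sum_{i=1}^Nx_i=\mathsf L,\qquad\sum_{i=1}^N\lambda_ix_i\le\sum_l\mathsf H(Y_l).\tag{5}$$

*Proof:* For $i=0$, (4) is the data processing inequality, since $\lambda_0=n$. For $0<i<N$, let $U_i$ minimize
$$\sum_l\mathsf H(Y_l\mid U)-\lambda_i\mathsf H(X\mid U)$$
over all finite $U$ that determine $U_{i-1}$. The minimum exists: for each value of $U_{i-1}$ it is the lower convex envelope of a continuous function on a probability simplex, which is attained by a finite mixture by Carathéodory's theorem.

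Comparing $U_i$ with $(U_i,V)$ gives (4). Comparing it with $U_{i-1}$ gives
$$\lambda_ix_i\le\sum_l\bigl[\mathsf H(Y_l\mid U_{i-1})-\mathsf H(Y_l\mid U_i)\bigr].$$
For $U_N=(U_{N-1},X)$ the last inequality also holds, because $\lambda_N=1$ and the $Y_l$ determine $X$. Summing over $i$ gives (5). ∎

Construct these variables for each file, independently across files and independently of the queries. Denote them by $U_i^{(m)}$, and the corresponding numbers by $x_{m,i}$. The next lemma takes over the role that information sets play in [8].

**Lemma 3.** *Let $\mathcal T\subseteq\mathbb N_f$, let $B_l$ be a function of $Y_l^{\mathcal T}$, and let $B=(B_1,\dots,B_n)$. For $i\in\mathbb N_N$,*
$$\sum_l\mathsf I(B_l;U_i^{\mathcal T}\mid U_{i-1}^{\mathcal T})\le\lambda_{i-1}\,\mathsf I(B;U_i^{\mathcal T}\mid U_{i-1}^{\mathcal T}).$$

*Proof:* Write $U=U_{i-1}^{\mathcal T}$. Draw $V$ from the conditional law of $U_i^{\mathcal T}$ given $(B,U)$, conditionally independently of $X^{\mathcal T}$. Then $(B,U,V)$ has the same law as $(B,U,U_i^{\mathcal T})$.

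For $m\in\mathcal T$, let $V_m$ consist of $V$, the variables $U_{i-1}^{(j)}$ with $j\in\mathcal T\setminus\{m\}$, and the files $X^{(j)}$ with $j\in\mathcal T$, $j<m$. Then
$$\begin{aligned}\sum_l\mathsf I(B_l;V\mid U)&\le\sum_l\mathsf I(Y_l^{\mathcal T};V\mid U)\\&\le\sum_{m\in\mathcal T}\sum_l\mathsf I(Y_l^{(m)};V_m\mid U_{i-1}^{(m)})\\&\le\lambda_{i-1}\sum_{m\in\mathcal T}\mathsf I(X^{(m)};V_m\mid U_{i-1}^{(m)})\\&=\lambda_{i-1}\,\mathsf I(X^{\mathcal T};V\mid U)=\lambda_{i-1}\,\mathsf I(B;V\mid U).\end{aligned}$$
The three inequalities are data processing, the chain rule, and (4). The first equality uses the chain rule and the independence of the pairs $(X^{(m)},U_{i-1}^{(m)})$. The second follows from the construction of $V$, since $B$ is a function of $X^{\mathcal T}$. ∎

We now prove the theorem. Define
$$a_{j,i}=\sum_l\mathsf H(A_l\mid Q,X^{>j},U_i^{\le j}),\qquad b_{j,i}=\mathsf H(A^{(j+1)}\mid Q^{(j+1)},X^{>j},U_i^{\le j}),$$
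where $0\le j\le f$ in the first expression and $0\le j<f$ in the second. Both vanish if $j=0$ or $i=N$.

Apply Lemma 3 with $\mathcal T=\mathbb N_j$ for each fixed value of $(Q^{(j+1)},X^{>j})$, and average. This gives
$$b_{j,i-1}-b_{j,i}\ge\lambda_{i-1}^{-1}(a_{j,i-1}-a_{j,i}).$$
For $0\le p<N$, recovery of file $j$ therefore yields
$$\begin{aligned}a_{j,p}&\ge\mathsf H(A^{(j)}\mid Q^{(j)},X^{>j},U_p^{\le j})=\mathsf H(X^{(j)}\mid U_p^{(j)})+b_{j-1,p}\\&\ge\sum_{i>p}\Bigl[x_{j,i}+\lambda_{i-1}^{-1}(a_{j-1,i-1}-a_{j-1,i})\Bigr].\end{aligned}$$
The $\lambda_i$ are nonincreasing, so each $a_{j-1,i}$ with $i<N$ has a nonnegative coefficient in the last line. Induction on $j$ gives
$$a_{j,p}\ge\sum_{i>p}\sum_{m\le j}x_{m,i}\,\lambda_{i-1}^{-(j-m)}.$$

We have $\mathsf D\ge a_{f,0}$, and the argument applies to every ordering of the files. Let $\Lambda$ be a random variable that equals $\lambda_{i-1}$ with probability $\sum_mx_{m,i}/(f\mathsf L)$, $i\in\mathbb N_N$. Averaging over the $f$ cyclic orderings and using (5), we obtain
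$$\frac{\mathsf D}{\mathsf L}\ge\sum_{t=0}^{f-1}\mathbb E[\Lambda^{-t}],\qquad\mathbb E[\Lambda]\le\frac{n^{1/N}}{\rho}.\tag{6}$$
By Jensen's inequality, $\mathbb E[\Lambda^{-t}]\ge(\rho\,n^{-1/N})^t$. Letting $N\to\infty$ completes the proof.

## Appendix B: Proof of Theorem 3

### A. Converse

Put $h_l(\mathcal T)=\mathsf H(A_l\mid Q,X^{\mathbb N_f\setminus\mathcal T})$ and
$$\delta_{t,l}=h_l(\mathbb N_t)-h_l(\mathbb N_{t-1})=\mathsf I(A_l;Y_l^{(t)}\mid Q,X^{>t}).$$
If $\mathcal J$ is independent in $\mathcal C_t$, the variables $Y_l^{(t)}$, $l\in\mathcal J$, are independent. Hence, whichever file is requested,
$$\mathsf I(A_{\mathcal J};X^{(t)}\mid Q,X^{>t})\ge\delta_t(\mathcal J).\tag{7}$$

Let $\Delta_t=\delta_t(\mathbb N_n)$, and let $\mu_t$ be the maximum of $\delta_t(\mathcal I)$ over the information sets $\mathcal I$ of $\mathcal C_t$. Averaging over a uniform cover gives $\mu_t\ge\rho_t\Delta_t$. By the chain rule, recovery, and (7),
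$$\sum_{t\le j}\Delta_t\ge\mathsf H(A^{(j)}\mid Q^{(j)},X^{>j})\ge\mathsf L+\sum_{t<j}\mu_t\ge\mathsf L+\sum_{t<j}\rho_t\Delta_t.\tag{8}$$
In particular, $\Delta_j+\sum_{t<j}(1-\rho_t)\Delta_t\ge\mathsf L$.

Define $W_{f+1}=0$, $W_j=1+\rho_jW_{j+1}$, and
$$w_j=W_j-W_{j+1}=1-(1-\rho_j)W_{j+1}.$$
Since the rates are nonincreasing, $W_{j+1}\le\sum_{t=0}^{f-j-1}\rho_j^t$, so $w_j\ge\rho_j^{f-j}>0$. Multiply the $j$-th inequality by $w_j$ and sum over $j$. The coefficient of $\Delta_t$ is $w_t+(1-\rho_t)W_{t+1}=1$. Thus $\mathsf D\ge\sum_t\Delta_t\ge\mathsf LW_1$, which is (2).

### B. Achievability

Grouping $e$ stripes at a time, we may regard each code as a code over $\mathbb F=\mathrm{GF}(q^e)$ with the same generator matrix. In this subsection, $\mathsf L$ and $\beta_m$ count symbols of $\mathbb F$. We fix $\mathsf L$, independently of $e$, so that the $\beta_m$ and $c_{\mathcal S}$ are multiples of the lengths of all uniform covers used. From (3),
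$$\sum_{\mathcal S:\min\mathcal S=i}c_{\mathcal S}=\frac{\mathsf L}n\,\rho_1\cdots\rho_{i-1}.\tag{9}$$
Hence the sums amount to $\mathsf LW_1$ downloaded symbols.

*Queries.* Suppose file $m$ is requested. For each nonempty $\mathcal S\not\ni m$, write $i=\min\mathcal S$ and $\mathcal S'=\mathcal S\cup\{m\}$, and proceed as follows.

1. Form $N_{\mathcal S}=c_{\mathcal S}+c_{\mathcal S'}$ rows, each with one slot at every node.
2. Attach an information set of $\mathcal C_i$ to each row, so that every node lies in $\rho_iN_{\mathcal S}$ of these sets.
3. At each node, give type $\mathcal S'$ to $c_{\mathcal S'}$ slots and type $\mathcal S$ to the others. For type $\mathcal S'$, use first the rows whose information set does not contain the node.
4. For each row, draw independent uniform vectors $v_j\in\mathbb F^{\beta_j}$, $j\in\mathcal S$, and use them in all $n$ slots of the row.

Each node also has $c_{\{m\}}$ slots of type $\{m\}$. Every slot whose type contains $m$ gets its own independent uniform vector $v_m$.

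The slots of one node lie in distinct rows. Listed by type, its query therefore consists of $c_{\mathcal S}$ sums of each type $\mathcal S$ with independent uniform coefficients. This distribution does not depend on $m$.

*Useful slots.* Call a slot *useful* if it has type $\{m\}$, or if its type contains $m$ and its node is outside the information set of its row.

- If $i<m$, then $c_{\mathcal S'}=(1-\rho_m)N_{\mathcal S}\ge(1-\rho_i)N_{\mathcal S}$. Each node has $(1-\rho_i)N_{\mathcal S}$ useful slots in these rows.
- If $i>m$, then $c_{\mathcal S'}=\frac{1-\rho_i}{\rho_m}c_{\mathcal S}\le\frac{1-\rho_i}{\rho_i}c_{\mathcal S}$, i.e., $c_{\mathcal S'}\le(1-\rho_i)N_{\mathcal S}$. All slots of type $\mathcal S'$ are useful.

By (9), the number of useful slots at each node is
$$\frac{\mathsf L}n\Bigl[\sum_{i<m}(1-\rho_i)\rho_1\cdots\rho_{i-1}+\rho_1\cdots\rho_{m-1}\Bigr]=\frac{\mathsf L}n.$$

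*Recovery.* In each row, the contribution of the files in $\mathcal S$ is a codeword of $\mathcal C_i$. This holds for nested codes, and also for $f=2$, where $\mathcal S=\{i\}$. The user subtracts from the row the codeword of $\mathcal C_i$ that agrees with it on its information set, which removes this contribution.

The useful slots now contain $\mathsf L$ linear forms in $X^{(m)}$. Their $\mathsf L\times\mathsf L$ matrix $M$ has entries that are linear in the vectors $v_m$.

The polynomial $\det M$ is nonzero. To see this, attach information sets of $\mathcal C_m$ to the stripes of file $m$ so that each node lies in $\rho_m\beta_m=\mathsf L/n$ of them. Let the useful slots of each node select its symbols in those stripes, and set all other $v_m$ to zero. The user then obtains an information set of every stripe, so $M$ is invertible for this choice. By the Schwartz–Zippel lemma, $\Pr(\det M=0)\le\mathsf L/q^e$.

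*Removing the error.* Let $\varepsilon_{m,l}(x)$ be the probability that $\det M=0$, given that file $m$ is requested and that node $l$ is assigned the query $x$. Put $\varepsilon_l(x)=\max_m\varepsilon_{m,l}(x)$.

If $\det M=0$, the user instead asks every node for its entire content. Otherwise, the user does so at node $l$ with probability
$$\frac{\varepsilon_l(x)-\varepsilon_{m,l}(x)}{1-\varepsilon_{m,l}(x)},$$
and computes the response to $x$ from that content. Recovery now always succeeds.

Node $l$ receives $x$ with probability $\Pr(x)(1-\varepsilon_l(x))$, which does not depend on $m$, so privacy is perfect. It is asked for its entire content with probability at most $f\mathsf L/q^e$. Hence $\mathsf D/\mathsf L\to W_1$ as $e\to\infty$, which completes the proof.

*Remark.* The download can be made deterministic. All probabilities above are rational, so the queries are functions of a seed that is uniform on a finite set. Run the protocol once for each seed value, on separate blocks of a longer file, and assign the seeds to the blocks by a uniformly random bijection. Each node then sees a random ordering of a multiset of queries that does not depend on $m$.

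## Appendix C: Proof of Theorem 4

Suppose that conditions 1 and 2 hold. For $f=2$, apply Theorem 3. For $f\ge3$, the nodes can relabel their symbols so that every file is stored with $\mathcal C_1$, and Theorem 1 applies.

By Theorem 2, it remains to prove that the conditions are necessary. Take a sequence of protocols with $\mathsf R\to\mathsf C_f(\rho)$. No code has an identically zero coordinate, since otherwise Theorem 2 would apply with a larger $\rho$.

### A. The Codes Are MDS-PIR Capacity-Achieving

Apply Appendix A with $N\to\infty$ along the sequence. By (6) and Jensen's inequality, $\mathbb E[\Lambda^{-1}]\to\rho$ and $\limsup\mathbb E[\Lambda]\le1/\rho$. The nonnegative variable $\rho\Lambda+(\rho\Lambda)^{-1}-2$ thus has mean tending to zero, so $\Lambda\to1/\rho$ in probability.

Fix $\eta>0$, and let $i$ be the least index with $\lambda_i\le1/\rho+\eta$. For large $N$ we have $i<N$, and
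$$\mathsf I(X^{(m)};U_i^{(m)})=\sum_{p\le i}x_{m,p}\le f\mathsf L\Pr(\Lambda>1/\rho+\eta)=o(\mathsf L).$$
Taking $V=Y_{\mathcal S}^{(m)}$ in (4) and keeping only the terms with $l\in\mathcal S$ gives
$$|\mathcal S|\beta_m-o(\mathsf L)\le(1/\rho+\eta)\,r_m(\mathcal S)\beta_m.$$
Hence $r_m(\mathcal S)\ge\rho|\mathcal S|$ for all $m$ and $\mathcal S$. In particular $\rho_m\ge\rho$, and (1) forces $\rho_m=\rho$ for every $m$. Lemma 1 now gives condition 1.

### B. All Nodes Have the Same Response Entropies

From now on, $f\ge3$, all codes have dimension $k$, and $\rho=k/n<1$. (For $\rho=1$ all codes coincide.) We show that $\mathcal C_1$ and $\mathcal C_2$ are nodewise equivalent. The argument applies to any pair.

Divide all entropies by $\beta=\mathsf L/k$. Only finitely many of them occur below, and they are bounded. We pass to a subsequence along which they all converge, and replace each by its limit.

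All weights $w_j$ in Appendix B are positive, so (8) holds with equality throughout, for every ordering of the files. Therefore
$$\Delta_t=k\rho^{t-1}\quad\text{and}\quad\mu_t=\rho\Delta_t\qquad(t=1,2).\tag{10}$$
The equality for $\mu_2$ uses $f\ge3$. We claim that, for every ordering and every $l$,
$$\delta_{1,l}=\rho,\qquad\delta_{2,l}=\rho^2.\tag{11}$$

By (10), the average of $\delta_{t,l}$ over $l$ is $\rho^t$. Let $\mathcal S$ be the set of nodes at which $\delta_t$ is smallest, and let $\mathcal W$ be its complement. It suffices to show that $\delta_t(\mathcal S)\ge\rho^t|\mathcal S|$. The greedy algorithm [20] gives
$$\mu_t=\int_0^\infty r_t(\{l:\delta_{t,l}>s\})\,ds.$$
Together with Lemma 1(b) and (10), this forces $r_t(\mathcal W)=\rho|\mathcal W|$, i.e., $k-r_t(\mathcal W)=\rho|\mathcal S|$.

For $t=1$, request file 1 and condition on the queries, $X^{>1}$, and $Y_{\mathcal W}^{(1)}$. The responses $A_{\mathcal W}$ are then known, so recovery gives
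$$\delta_1(\mathcal S)\ge\mathsf H(X^{(1)}\mid Y_{\mathcal W}^{(1)})=\rho|\mathcal S|.$$

For $t=2$, the case $t=1$ shows that $\delta_{2,l}=h_l(\{1,2\})-\rho$. This vector is unchanged when files 1 and 2 are swapped, so $k-r_1(\mathcal W)=\rho|\mathcal S|$ as well. Choose $\mathcal J\subseteq\mathcal S$ of size $\rho|\mathcal S|$ that completes a maximal $\mathcal C_1$-independent subset of $\mathcal W$ to an information set of $\mathcal C_1$. Request file 2 and condition on the queries, $X^{>2}$, $Y_{\mathcal W}^{(1)}$, and $Y_{\mathcal W}^{(2)}$. Recovery gives
$$\begin{aligned}\delta_1(\mathcal S)+\delta_2(\mathcal S)&\ge\mathsf H(X^{(2)}\mid Y_{\mathcal W}^{(2)})+\mathsf H(A^{(2)}\mid Q^{(2)},X^{>1},Y_{\mathcal W}^{(1)})\\&\ge\rho|\mathcal S|+\delta_1(\mathcal J)=\rho|\mathcal S|+\rho^2|\mathcal S|.\end{aligned}$$
The second step holds because $Y_{\mathcal W}^{(1)}$ and the $Y_l^{(1)}$, $l\in\mathcal J$, are mutually independent. Since $\delta_1(\mathcal S)=\rho|\mathcal S|$, this proves (11).

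### C. The Codes Have the Same Information Sets

In the rest of the proof, file 3 is requested, $A=A^{(3)}$, and all entropies are implicitly conditioned on $(Q^{(3)},X^{>2})$. By (11) and equality in (8) for $j=3$, we have, for $m=1,2$,
$$\mathsf H(A_l)=\rho+\rho^2,\qquad\mathsf H(A_l\mid X^{(m)})=\rho,\qquad\mathsf H(A)=k(\rho+\rho^2).\tag{12}$$
By (7) with files 1 and 2 swapped, $\mathsf I(A;X^{(1)})\ge k\rho^2$ and $\mathsf H(A\mid X^{(1)})\ge k\rho$. These quantities add up to $\mathsf H(A)$, so both bounds are equalities.

Let $\mathcal I$ be an information set of $\mathcal C_1$, and put $r=r_2(\mathcal I)$. By (7),
$$\mathsf H(A_{\mathcal I})=\mathsf I(A_{\mathcal I};X^{(2)})+\mathsf H(A_{\mathcal I}\mid X^{(2)})\ge r\rho^2+k\rho.$$
Choose a set $\mathcal J$ of $k-r$ coordinates with $r_2(\mathcal I\cup\mathcal J)=k$. Given $X^{(1)}$, the variables $A_{\mathcal I}$ and $A_l$, $l\in\mathcal J$, are mutually independent. Hence $\mathsf H(A_{\mathcal I}\mid X^{(1)})\le k\rho-(k-r)\rho$, and
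$$\mathsf H(A_{\mathcal I})\le k\rho^2+r\rho.$$
The two bounds give $(k-r)(\rho-\rho^2)\le0$, so $r=k$. By symmetry, the two codes have the same information sets.

### D. The Codes Are Nodewise Equivalent

Fix a common information set $\mathcal I$. Let $R$ be the ring $\mathrm{GF}(q)\times\mathrm{GF}(q)$, and put $Z_l=(Y_l^{(1)},Y_l^{(2)})\in R^\beta$. For $j\notin\mathcal I$, the systematic generator matrices give
$$Z_j=\sum_{i\in\mathcal I}g_{ij}Z_i,\qquad g_{ij}=(g_{ij}^{(1)},g_{ij}^{(2)})\in R.$$
We have $g_{ij}^{(m)}\ne0$ exactly when $(\mathcal I\setminus\{i\})\cup\{j\}$ is an information set. Thus each $g_{ij}$ is either zero or a unit.

Form the bipartite graph with an edge $ij$ whenever $g_{ij}\ne0$. After scaling the coordinates of both codes, we may assume that $g_{ij}=1$ on a spanning forest.

Let $\mathsf H'$ and $\mathsf I'$ denote further conditioning on $A_{\mathcal I}$. Since $A_i$ is a function of $Z_i$, the variables $Z_i$, $i\in\mathcal I$, remain independent under this conditioning. By (12), each of them has entropy $\mathsf H'(Z_i)=z:=2-\rho-\rho^2$, and
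$$\mathsf H'(Y_i^{(1)}\mid Y_i^{(2)})=\mathsf H'(Y_i^{(2)}\mid Y_i^{(1)})=1-\rho.$$
Consequently,
$$\mathsf I'(Y_i^{(1)};Y_i^{(2)})=\rho-\rho^2>0.\tag{13}$$
Moreover, $\mathsf H(A_{\mathcal I})=k(\rho+\rho^2)=\mathsf H(A)$. For $j\notin\mathcal I$, it follows that
$$\mathsf H'(Z_j)\le\mathsf H(Z_j\mid A_j)+\mathsf H(A_j\mid A_{\mathcal I})=z.\tag{14}$$

We use two standard inequalities for random variables in a finite abelian group (cf. [17], [18]). If $U,V,W$ are independent, then
$$\mathsf H(U+V+W)+\mathsf H(V)\le\mathsf H(U+V)+\mathsf H(V+W).\tag{15}$$
This is the data processing inequality $\mathsf I(W;U+V+W)\le\mathsf I(W;V+W)$. If $U$ is independent of the pair $(V,W)$, then
$$\mathsf H(V-W)+\mathsf H(U)\le\mathsf H(V+U)+\mathsf H(W+U).\tag{16}$$
This is submodularity for the pairs $(V+U,W+U)$ and $(V,W)$, each of which determines $V-W$.

For variables of the form $\theta Z_i$ with $\theta\in R$ and $i\in\mathcal I$, define
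$$\partial(U,V)=\mathsf H'(U+\tilde V)-\mathsf H'(U)\ge0.$$
Here $\tilde V$ is a copy of $V$ that is independent of $U$ under the conditioning. Write $U\succeq V$ if $\partial(U,V)=0$. This relation is preserved when both sides are multiplied by a unit of $R$. It is transitive, because (15) gives $\partial(U,W)\le\partial(U,V)+\partial(V,W)$.

Next, apply (16) with $V$ replaced by $U'+V$, where $U'$ is an independent copy of $U$, and then apply (15). For possibly dependent $V$ and $W$, this gives
$$\partial(U,V-W)\le\partial(U,U)+\partial(U,V)+\partial(U,W).\tag{17}$$
Finally, let $ij$ and $i'j$ be distinct edges. Adding independent variables cannot decrease entropy, so (14) gives $\mathsf H'(g_{ij}Z_i+g_{i'j}Z_{i'})\le z$. Hence
$$g_{ij}Z_i\succeq g_{i'j}Z_{i'}.\tag{18}$$

Consider a connected component of the graph. If it has only one vertex in $\mathcal I$, all its edges are in the forest, and the two codes agree on it. Otherwise, (18) along the forest and transitivity give $Z_i\succeq Z_{i'}$ for all $i,i'\in\mathcal I$ in the component, including $i=i'$. Let $Z=(Y^{(1)},Y^{(2)})$ be one of these variables, and put
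$$\mathcal R=\{\theta\in R:Z\succeq\theta Z\}.$$
This set has the following properties.

- It contains $1$, and by (17) it is closed under subtraction.
- If $u,\theta\in\mathcal R$ and $u$ is a unit, then $Z\succeq uZ\succeq u\theta Z$, so $u\theta\in\mathcal R$.
- It contains $g_{ij}$ for every edge $ij$ of the component. Indeed, if $ij$ is not in the forest, there is a forest edge $i'j$ with $i'\ne i$, and $Z\succeq Z_{i'}\succeq g_{ij}Z_i\succeq g_{ij}Z$.

Therefore $\mathcal R$ contains the subring $K$ generated by these $g_{ij}$.

Suppose that $(\theta,0)\in K$ with $\theta\ne0$. Conditioning on the second component gives
$$\mathsf H'\bigl(Z+(\theta\tilde Y^{(1)},0)\bigr)\ge\mathsf H'(Y^{(2)})+\mathsf H'(Y^{(1)})>\mathsf H'(Z),$$
where the last step is (13). This contradicts $(\theta,0)\in\mathcal R$. Elements $(0,\theta)$ are excluded in the same way.

Both projections are thus injective on $K$, so $K$ is the graph of an isomorphism between subfields of $\mathrm{GF}(q)$. Such an isomorphism is a power of the Frobenius map, and it extends to an automorphism $\tau$ of $\mathrm{GF}(q)$. Hence $g_{ij}^{(2)}=\tau(g_{ij}^{(1)})$ throughout the component.

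Both codes are direct sums over the components. Applying the respective automorphism to the coordinates of each component maps $\mathcal C_1$ onto $\mathcal C_2$. This proves condition 2 and completes the proof.
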